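\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\K}{\mathbb{K}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\nul}{nul}
\DeclareMathOperator{\Neg}{neg}
\DeclareMathOperator{\Pos}{pos}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\begin{document}

\begin{frontmatter}

\title{The Neutral Index in Normal Factorizations of Nonsingular Matrices in Indefinite Inner Product Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sui and Gondolo proved that in a real or complex indefinite inner product space every nonsingular $n\times n$ matrix $F$ is a product $LXS$, with $L$ unitary, $X$ a normal neutral involution, and $S$ selfadjoint with spectrum in the open right half-plane. We find all the values that the neutral index of $X$ can take in such a product. They form an interval of integers whose endpoints are given by the inertia of a selfadjoint pencil. The least value equals the rank distance from $F$ to the matrices with a generalized polar decomposition, and it can be $1$ when the original construction gives $n/2$. We also solve the problem for arbitrary selfadjoint $S$, provided that the real eigenvalues of the product of $F$ with its adjoint are semisimple.
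\end{abstract}

\end{frontmatter}

\section{Introduction}

Throughout, $\K$ is $\mathbb{R}$ or $\mathbb{C}$, and $A^\dagger$ is the transpose of $A$ in the first case and its conjugate transpose in the second. For a selfadjoint matrix $M=M^\dagger$, we write $i_+(M)$, $i_-(M)$ and $\nul M$ for the numbers of positive, negative and zero eigenvalues. The inertia of $M$ is $(i_+(M),i_-(M))$, and its signature is $\sig M=i_+(M)-i_-(M)$.

A nonsingular selfadjoint matrix $H\in\K^{n\times n}$, whose inertia we denote by $(p,q)$, gives the inner product $[x,y]_H=x^\dagger Hy$ and the adjoint $A^{[H]}=H^{-1}A^\dagger H$. The terms $H$-selfadjoint, $H$-unitary and $H$-normal refer to this adjoint. A subspace is neutral if the inner product vanishes on it identically, and hyperbolic if it is nondegenerate of signature zero. For an involution $X$, the eigenspaces for $+1$ and $-1$ are $\Pos X$ and $\Neg X$. We take two definitions from Sui and Gondolo~\cite{SG}.

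\begin{defn}($r$-positive-definite)
A matrix is $r$-positive-definite if its spectrum is contained in the open right half-plane.
\end{defn}

\begin{defn}(Neutral index)
An involution $X$ is $H$-neutral if $\Neg X$ is a neutral subspace. Its neutral index is $\dim\Neg X$.
\end{defn}

A factorization $F=LS$ with $L$ $H$-unitary and $S$ $H$-selfadjoint is called an $H$-polar decomposition. For nonsingular $F$, it exists exactly when the Jordan blocks of $F^{[H]}F$ at negative eigenvalues can be grouped in couples with equal eigenvalues, equal sizes and opposite signs~\cite[Thm.~4.4]{BMRRR}. If $S$ is also $r$-positive-definite, one speaks of a generalized polar decomposition. For nonsingular $F$, this exists exactly when $F^{[H]}F$ has no negative eigenvalue~\cite{HMMT,HMT}.

Sui and Gondolo removed these obstructions by inserting a third factor. They proved~\cite[Thm.~6.4]{SG} that every nonsingular $F$ can be written as
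\begin{align}
\label{eq:LXS}
F=LXS,
\end{align}
with $L$ $H$-unitary, $X$ an $H$-normal $H$-neutral involution, and $S$ $H$-selfadjoint and $r$-positive-definite. Their factor is $S=(\Sigma F^{[H]}F)^{1/2}$, where $\Sigma$ equals $-I$ on the root subspaces of $F^{[H]}F$ for negative eigenvalues and $I$ on the others. The neutral index of $X$ is then half the number of negative eigenvalues of $F^{[H]}F$, counted with multiplicity.

Since $F-LS=L(X-I)S$, the neutral index is the rank of the correction that $X$ makes to a polar decomposition. It is therefore natural to ask how small this index can be, and which values it can take, when $S$ is not prescribed. We have not found this question in the literature, and we answer it in this paper. Put $G=F^\dagger HF$. We show in Theorem~\ref{thm:main} that a nonsingular $F$ has a factorization~(\ref{eq:LXS}) of neutral index $m$ if and only if, for all $t>0$,
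\begin{align}
\label{eq:ineq}
i_+(tH+G)\ge p-m,\qquad i_-(tH+G)\ge q-m,\qquad i_\pm(tH-G)\ge m .
\end{align}
Equivalently, $\mu(F)\le m\le\nu(F)$, where
\begin{align}
\mu(F)&=\frac12\max_{t>0}\big\{\nul(tH+G)+|\sig(tH+G)-\sig H|\big\},\label{eq:mu}\\
\nu(F)&=\frac n2-\frac12\max_{t>0}\big\{\nul(tH-G)+|\sig(tH-G)|\big\}.\label{eq:nu}
\end{align}
The case $m=0$ is the existence criterion for the generalized polar decomposition. The least index depends on the order in which the signs of the negative eigenvalues of $F^{[H]}F$ occur, and it can be $1$ even when all $n$ eigenvalues are negative (Example~\ref{exa:gap}). Moreover, no other kind of correction has smaller rank: $\mu(F)$ is the rank distance from $F$ to the matrices with a generalized polar decomposition (Corollary~\ref{cor:rank}).

If $S$ is only required to be $H$-selfadjoint, the answer is obtained by deleting the nullities from~(\ref{eq:mu}) and~(\ref{eq:nu}), provided that the real eigenvalues of $F^{[H]}F$ are semisimple (Theorem~\ref{thm:arbitrary}). This proviso cannot be omitted. We do not settle that variant for other Jordan structures, and we do not treat singular $F$.

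The proof removes the negative spectrum of an $H$-selfadjoint matrix by multiplying it with an involution. Related work describes generic low rank perturbations of $H$-selfadjoint matrices~\cite{MMRR,BMRR}, and perturbations of small norm that move the eigenvalues of a Hamiltonian matrix off the imaginary axis~\cite{Alam}. The closest result that we know comes from knot theory. Borodzik and Friedl~\cite{BF} expressed the least size of a Hermitian matrix presenting a real Blanchfield form through signatures and nullities. Their idea of packing Jordan blocks into few diagonal entries is used in Lemma~\ref{lem:packing}, together with polynomial models in the sense of Fuhrmann~\cite{Fuhrmann}. The new difficulty here is that the correction must be an involution, of prescribed rank, acting on the given space.

Section~\ref{sec:canonical} recalls the canonical form of a pair $(A,H)$. Section~\ref{sec:admissible} introduces admissible involutions, and Section~\ref{sec:construction} constructs them. Sections~\ref{sec:main} and~\ref{sec:arbitrary} contain the factorization theorems.

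\section{Canonical form of a pair $(A,H)$ and inertia of $tH+HA$}
\label{sec:canonical}

By a \emph{pair} $(A,H)$ of order $n$ we mean a nonsingular selfadjoint $H\in\K^{n\times n}$ together with a nonsingular $H$-selfadjoint $A\in\K^{n\times n}$. The characteristic polynomial of $A$ is then real. We identify $(A,H)$ with $(Q^{-1}AQ,Q^\dagger HQ)$ for nonsingular $Q\in\K^{n\times n}$. Let $J_k(a)$ be the upper triangular Jordan block, and let $Z_k$ be the $k\times k$ matrix with ones on the antidiagonal and zeros elsewhere.

\begin{thm}
\label{thm:canonical}
(Thms.~5.1.1 and~6.1.5 in~\cite{GLR}, applied to $-A$)
Every pair is a direct sum of blocks
\begin{align}
B(a,k,\epsilon)=(-J_k(a),\,\epsilon Z_k),\qquad a\in\mathbb{R}\setminus\{0\},\quad \epsilon=\pm1,
\end{align}
and of a pair without real eigenvalues. The latter is determined by its Jordan form, and it is a direct sum of pairs of order two if it is diagonalizable over $\mathbb{C}$.
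\end{thm}

The blocks with $a>0$ belong to the negative eigenvalues of $A$. Their contributions to the pencil $tH+HA$ are listed in Table~\ref{tab:blocks}. The entries follow from two observations. The matrix $Z_k(tI-J_k(a))$ has the inertia of $(t-a)Z_k$ for $t\ne a$, and it equals $0\oplus(-Z_{k-1})$ for $t=a$.

\begin{table}[t]
\centering
\caption{\label{tab:blocks} Signature of $tH+HA$ for the block $B(a,k,\epsilon)$. The nullity is $1$ at $t=a$ and $0$ elsewhere.}
\begin{tabular}{cccc}
\hline\hline
$k$ & $t<a$ & $t=a$ & $t>a$\\
\hline
odd & $-\epsilon$ & $0$ & $\epsilon$\\
even & $0$ & $-\epsilon$ & $0$\\
\hline\hline
\end{tabular}
\end{table}

\begin{defn}
For a pair $(A,H)$, put $c=\frac12(\sig H+\sig HA)$ and
\begin{align}
\rho(A,H)=\max_{t>0}\big\{\nul(tH+HA)+|\sig(tH+HA)-c|\big\}.
\end{align}
The pair of order zero has $\rho=0$.
\end{defn}

We write $(A_-,H_-)$, $(A_+,H_+)$ and $(A_c,H_c)$ for the summands of $(A,H)$ with negative, positive and nonreal eigenvalues, and $n_-$, $n_+$, $n_c$ for their orders.

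\begin{lem}
\label{lem:rho}
Let $(A,H)$ be a pair. Then
\\\indent(a) $\rho(A,H)=\rho(A_-,H_-)$ and $\rho(-A,H)=\rho(-A_+,H_+)$,
\\\indent(b) if $A=A_-$, then $c=0$, $\rho(A,H)\le n$ and $\rho(A,H)\equiv n \pmod 2$.
\end{lem}

\begin{proof}
For a pair without negative eigenvalues, $tH+HA$ is nonsingular for all $t\ge0$. Its signature is therefore constant, and equal to both $\sig HA$ and $\sig H$. Such a summand contributes nothing to $\rho$, which proves (a). If $A=A_-$, the same remark applied to $-A$ gives $\sig HA=-\sig H$, so $c=0$. The rest of (b) follows from $\nul M+|\sig M|=n-2\min\{i_+(M),i_-(M)\}$.
\end{proof}

\section{Admissible involutions}
\label{sec:admissible}

\begin{defn}(Admissible)
An involution $\Psi\in\K^{n\times n}$ is admissible for the pair $(A,H)$ if $A\Psi$ is $H$-selfadjoint and has no negative eigenvalue. An integer $\ell$ is admissible if $\ell=\dim\Neg\Psi$ for such a $\Psi$.
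\end{defn}

Put $G=HA$. The matrix $A\Psi$ is $H$-selfadjoint exactly when $\Psi$ is $G$-selfadjoint. For an involution this means that $\Neg\Psi$ is $G$-nondegenerate and that $\Pos\Psi$ is its $G$-orthogonal complement. If the columns of $W$ form a basis of $\Neg\Psi$, then
\begin{align}
\label{eq:Psi}
\Psi=I-2W(W^\dagger GW)^{-1}W^\dagger G .
\end{align}
Conversely, (\ref{eq:Psi}) defines such an involution whenever $W^\dagger GW$ is nonsingular. We record three consequences.
\begin{itemize}
\item[(i)] If $\ell_1$ and $\ell_2$ are admissible for two pairs, then $\ell_1+\ell_2$ is admissible for their direct sum.
\item[(ii)] The integer $\ell$ is admissible for $(A,H)$ if and only if $n-\ell$ is admissible for $(-A,H)$, because $A\Psi=(-A)(-\Psi)$.
\item[(iii)] An admissible $\Psi$ given by~(\ref{eq:Psi}) stays admissible under small changes of $W$ and small $H$-selfadjoint changes of $A$, because the spectrum of $A\Psi$ avoids the closed set $(-\infty,0]$.
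\end{itemize}

\begin{lem}
\label{lem:necessary}
Let $\ell$ be admissible for the pair $(A,H)$. Then
\begin{align}
\label{eq:range}
\rho(A,H)\le\ell\le n-\rho(-A,H)\quad\text{and}\quad(-1)^\ell\det A>0 .
\end{align}
\end{lem}

\begin{proof}
Let $(\ell_+,\ell_-)$ be the inertia of $G$ on $\Neg\Psi$, and put $G'=G\Psi$. Then $G-G'$ has inertia $(\ell_+,\ell_-)$, and $\sig G-\sig G'=2(\ell_+-\ell_-)$. The matrix $tH+G'$ is nonsingular for all $t\ge0$, so it has inertia $(p,q)$. In particular $\sig G'=\sig H$, and so $c=\sig H+\ell_+-\ell_-$.

Since $i_+$ and $i_-$ are subadditive, $i_+(tH+G)\ge p-\ell_-$ and $i_-(tH+G)\ge q-\ell_+$. Hence
\begin{align*}
\nul(tH+G)+\sig(tH+G)&=n-2i_-(tH+G)\le\ell+c,\\
\nul(tH+G)-\sig(tH+G)&=n-2i_+(tH+G)\le\ell-c.
\end{align*}
Thus $\rho(A,H)\le\ell$, and (ii) gives the upper bound. Finally, $\det(A\Psi)>0$, because $A\Psi$ has a real characteristic polynomial without roots in $(-\infty,0]$.
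\end{proof}

\begin{lem}
\label{lem:nonreal}
Let $(A,H)$ be a pair without real eigenvalues. Then $0,2,\dots,n$ are all admissible.
\end{lem}

\begin{proof}
The semisimple part $A_s$ of $A$ is a real polynomial in $A$, so it is $H$-selfadjoint. The pair $(A_s,H)$ is a direct sum of pairs of order two, and for each of them both $I_2$ and $-I_2$ are admissible. By (i) and (iii), the claim holds for $(A_s+\delta(A-A_s),H)$ with small $\delta>0$. This pair has the Jordan form of $A$, so it coincides with $(A,H)$ by Theorem~\ref{thm:canonical}.
\end{proof}

\begin{lem}
\label{lem:quotient}
Let $(A,H)$ be a pair, and let $\mathcal{E}$ be the line spanned by a neutral eigenvector $e$ with eigenvalue $\lambda<0$. If $\ell$ is admissible for the pair $(A',H')$ induced on $\mathcal{E}^\perp/\mathcal{E}$, then $\ell+2$ is admissible for $(A,H)$.
\end{lem}

\begin{proof}
Since $Ge=\lambda He$, the subspace $\mathcal{E}^\perp$ is the same for $G$ and for $H$. Choose $e'\notin\mathcal{E}^\perp$. The plane spanned by $e$ and $e'$ is $G$-nondegenerate. Its $G$-orthogonal complement $\mathcal{U}$ satisfies $\mathcal{E}^\perp=\mathcal{E}\dotplus\mathcal{U}$, so it is $G$-isometric to $\mathcal{E}^\perp/\mathcal{E}$.

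Let $\Psi$ be $-I$ on the plane, and let it act on $\mathcal{U}$ as an admissible involution $\Psi'$ for $(A',H')$. Then $\Psi$ is $G$-selfadjoint, and $A\Psi$ preserves $\mathcal{E}$ and $\mathcal{E}^\perp$. It acts as $-\lambda>0$ on $\mathcal{E}$ and on $\K^n/\mathcal{E}^\perp$, and as $A'\Psi'$ on $\mathcal{E}^\perp/\mathcal{E}$. So it has no negative eigenvalue.
\end{proof}

\section{Construction of admissible involutions}
\label{sec:construction}

In this section we prove the converse of Lemma~\ref{lem:necessary}. The main case is that of a pair whose eigenvalues are all negative.

\subsection{Polynomial models}

Let $f$ be a nonzero real polynomial all of whose roots are positive. Constants are allowed. We denote by $\cM(f)$ the pair, of order $\deg f$, formed by multiplication by $-x$ on $\K[x]/(f)$ and by the inner product
\begin{align}
[u,v]=\sum\Res\frac{\bar u(x)\,v(x)}{f(x)} .
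\end{align}
Here $\bar u$ has the conjugate coefficients of $u$, and the sum runs over the roots of $f$.

\begin{lem}
\label{lem:model}
The pair $\cM(f)$ is the direct sum of the blocks $B(a,k,\epsilon)$, where $a$ runs over the roots of $f$, $k$ is the multiplicity of $a$, and $\epsilon$ is the sign of $f$ just to the right of $a$.
\end{lem}

\begin{proof}
By the Chinese remainder theorem, $\K[x]/(f)$ is the orthogonal sum of its local factors at the roots. Near $a$, write $f=\epsilon(x-a)^kg^2$ with $g$ real analytic and $g(a)\ne0$. The classes of $(x-a)^{k-j}g$, $j=1,\dots,k$, form a basis of the local factor. In this basis the Gram matrix is $\epsilon Z_k$, and multiplication by $x$ is $J_k(a)$.
\end{proof}

\begin{lem}
\label{lem:packing}
Let $(A,H)$ be a pair with only negative eigenvalues, and let $\ell=\rho(A,H)$. Then
\begin{align}
(A,H)=\cM(f_1)\oplus\dots\oplus\cM(f_\ell)
\end{align}
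for polynomials $f_i$ such that, for every $t\ge0$, the matrices $\diag(f_1(t),\dots,f_\ell(t))$ and $tH+HA$ have the same nullity and the same signature.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:rho}(b), $|\sig HA|\le\ell$ and $\sig HA\equiv\ell\pmod 2$. So we can start with constants $f_i=\pm1$ whose sum is $\sig HA$. We then treat the eigenvalues $-a$ in order of increasing $a$.

Suppose that the current $f_i$ account for all the blocks $B(a',k,\epsilon)$ with $a'<a$, and have the required nullity and signature for $t<a$. Let $b_\pm$ be the number of blocks $B(a,k,\epsilon)$ with $(-1)^k\epsilon=\pm1$, and put $s=\sig(aH+HA)$. By Table~\ref{tab:blocks}, the signature just to the left of $a$ is $s+b_+-b_-$. Since $\ell\ge b_++b_-+|s|$, the number of indices $i$ with $\pm f_i(a)>0$ is
\begin{align*}
\tfrac12\big(\ell\pm(s+b_+-b_-)\big)\ge b_\pm .
\end{align*}
We can therefore assign distinct indices $i$ to the blocks $B(a,k,\epsilon)$, in such a way that $f_i(a)$ has sign $(-1)^k\epsilon$. Multiply each assigned $f_i$ by the corresponding factor $(1-x/a)^k$.

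This changes no sign on $[0,a)$, and the new $f_i$ has sign $\epsilon$ to the right of $a$. By Lemma~\ref{lem:model}, the blocks at $a$ are now accounted for. At $t=a$ the diagonal matrix has nullity $b_++b_-$ and signature $s$. To the right of $a$ its signature is $s+\sum\epsilon$, in agreement with Table~\ref{tab:blocks}.
\end{proof}

\subsection{Involutions from rational matrix functions}

\begin{lem}
\label{lem:realization}
Let $D=\diag(f_1,\dots,f_\ell)$, where the $f_i$ are nonzero real polynomials with only positive roots. Let $\varphi$ be a real polynomial that is positive on $[0,\infty)$, and let $Q$ be a real $\ell\times\ell$ polynomial matrix whose determinant has no zero in $[0,\infty)$. Suppose that
\begin{align}
M(x)=\varphi(x)\,Q(x)^TD(x)^{-1}Q(x)
\end{align}
has a finite nonsingular limit $M_\infty$ at infinity, and that $M(0)=-M_\infty$. Then $\ell$ is admissible for $\cM(f_1)\oplus\dots\oplus\cM(f_\ell)$.
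\end{lem}

\begin{proof}
Call the pair $(A,H)$. Let $T=-A$ be multiplication by $x$, so that $G=-HT$. The function $\varphi(x)/x^2$ is positive at the roots of $\det D$. By Hermite interpolation of its square root, there is a real polynomial $g$ such that $g^2-\varphi/x^2$ vanishes at each root of $\det D$ to at least the multiplicity of that root.

Let the columns of $W$ be the classes in $\bigoplus_i\K[x]/(f_i)$ of the columns of $gQ$. For a rational function $h$ without poles at the roots of $\det D$,
\begin{align*}
W^\dagger G\,h(T)\,W=-\sum\Res\big(x\,h\,g^2\,Q^TD^{-1}Q\big)=-\sum\Res\frac{h(x)M(x)}{x},
\end{align*}
where the sums run over these roots. Take $h=1$, and then $h=x/(t-x)$ with $\det D(t)\ne0$. The residue theorem gives
\begin{align}
W^\dagger GW&=M(0)-M_\infty=-2M_\infty,\\
W^\dagger G(tI-T)^{-1}TW&=M_\infty-M(t).
\end{align}
By the first identity and~(\ref{eq:Psi}), $\Psi=I+WM_\infty^{-1}W^\dagger G$ is a $G$-selfadjoint involution with $\dim\Neg\Psi=\ell$. By the second identity,
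\begin{align*}
\det(tI+A\Psi)&=\det(tI-T)\,\det\big(I_\ell-M_\infty^{-1}W^\dagger G(tI-T)^{-1}TW\big)\\
&=\det(tI-T)\,\det\big(M_\infty^{-1}M(t)\big).
\end{align*}
Now $\det(tI-T)$ is a constant multiple of $\det D(t)$. So the polynomial $\det(tI+A\Psi)$ is a nonzero constant multiple of $\varphi(t)^\ell(\det Q(t))^2$, and it has no zero in $[0,\infty)$.
\end{proof}

\begin{lem}
\label{lem:onetwo}
Let $f$, $f_1$, $f_2$ be nonzero real polynomials with only positive roots.
\\\indent(a) If $\deg f$ is odd, then $1$ is admissible for $\cM(f)$.
\\\indent(b) If $f_1$ and $f_2$ have even degrees, are not both constant, and satisfy $f_1(0)f_2(0)<0$, then $2$ is admissible for $\cM(f_1)\oplus\cM(f_2)$.
\end{lem}

\begin{proof}
(a) The leading coefficient $\gamma$ of $f$ and the value $f(0)$ have opposite signs. Apply Lemma~\ref{lem:realization} with $Q=1$ and $\varphi=|f(0)|+|\gamma|x^{\deg f}$.

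(b) Let $\deg f_i=2d_i$ with $d_1\ge d_2$, and put $d=d_1+d_2$. If $d=1$, the pair has order two and $-I_2$ is admissible. So assume $d\ge2$.

We first balance the degrees in $D=\diag(f_1,f_2)$. The leading coefficients of $f_1$ and $f_2$ have opposite signs, so $\sqrt{-f_1/f_2}$ has a real Laurent expansion at infinity. Its polynomial part $h$ has degree $d_1-d_2$. Put
\begin{align}
U=\begin{pmatrix}1&0\\h&1\end{pmatrix},\qquad
\Pi=U^TDU=\begin{pmatrix}f_1+h^2f_2&hf_2\\hf_2&f_2\end{pmatrix}.
\end{align}
At infinity,
\begin{align*}
f_1+h^2f_2=f_2\big(h-\sqrt{-f_1/f_2}\big)\big(h+\sqrt{-f_1/f_2}\big)=O(x^{d-1}).
\end{align*}
So all entries of $\Pi$ have degree at most $d$. Let $\Pi_d$ be the coefficient of $x^d$ in $\Pi$. Since $\det\Pi=f_1f_2$, both $\Pi_d$ and $\Pi(0)$ have negative determinant. Hence there are real matrices $R_0$ and $R_1$ with
\begin{align}
\label{eq:R}
R_0^T\,\Pi(0)^{-1}R_0=\diag(1,-1),\qquad R_1^T\,\Pi_d^{-1}R_1=\diag(-1,1).
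\end{align}
Changing the sign of a column of $R_1$ preserves~(\ref{eq:R}). We can thus arrange first that $\det(R_0^{-1}R_1)>0$, and then, replacing $R_1$ by $-R_1$ if necessary, that $\tr(R_0^{-1}R_1)\ge0$. It follows that $\det(R_0+sR_1)\ne0$ for all $s\ge0$.

Let $e=\lfloor d/2\rfloor\ge1$, and set
\begin{align*}
R=R_0+x^eR_1,\qquad Q=(U^T)^{-1}R,\qquad\varphi=(1+x)^{d-2e}.
\end{align*}
Then $Q$ is a polynomial matrix, $\det Q=\det R$ has no zero in $[0,\infty)$, and $M=\varphi R^T\Pi^{-1}R$. By~(\ref{eq:R}), $M(0)=\diag(1,-1)=-M_\infty$. So Lemma~\ref{lem:realization} applies.
\end{proof}

\subsection{The set of admissible integers}

\begin{pro}
\label{pro:negative}
Let $(A,H)$ be a pair with only negative eigenvalues. Then every $\ell$ with $\rho(A,H)\le\ell\le n$ and $\ell\equiv n\pmod2$ is admissible.
\end{pro}

\begin{proof}
First let $\ell=\rho(A,H)$, and take $f_1,\dots,f_\ell$ from Lemma~\ref{lem:packing}. The signs of the $f_i$ add up to $\sig HA$ at $0$, and to $\sig H=-\sig HA$ near $+\infty$. A polynomial of odd degree has opposite signs at these two places, and one of even degree has equal signs. Hence, among the $f_i$ of even degree, as many are positive at $0$ as are negative.

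Group the $f_i$ of even degree in couples of opposite signs. No couple consists of two constants. Otherwise the nullity plus the absolute signature of $\diag(f_1(t),\dots,f_\ell(t))$ would be at most $\ell-2$ for all $t$, contrary to $\ell=\rho(A,H)$. By Lemma~\ref{lem:onetwo}, each polynomial of odd degree contributes the admissible integer $1$, and each couple contributes $2$. By (i), $\ell$ is admissible.

For $\ell\ge\rho(A,H)+2$ we use induction on $n$. We find a pair $(A',H')$ of order $n-2$, with only negative eigenvalues, such that $\rho(A',H')\le\rho(A,H)$. Then $\ell-2$ is admissible for $(A',H')$, and we deduce that $\ell$ is admissible for $(A,H)$. There are two cases.

\emph{Case 1: there is a block $B(a,k,\epsilon)$ with $k\ge2$.} Its eigenvector is neutral. The pair $(A',H')$ of Lemma~\ref{lem:quotient} arises by replacing this block with $B(a,k-2,\epsilon)$, or by deleting it if $k=2$. By Table~\ref{tab:blocks}, for $k\ge3$ no nullity or signature changes. For $k=2$ the only change is at $t=a$, where the nullity drops by one and the signature changes by one. So $\rho$ does not increase, and Lemma~\ref{lem:quotient} completes this case.

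\emph{Case 2: all blocks have size one.} As $|\sig H|\le\rho(A,H)<n$, both signs occur. List the blocks by nondecreasing $a$, and choose two consecutive ones $B(a,1,\epsilon)$ and $B(a',1,-\epsilon)$. Let $(A',H')$ be the sum of the other blocks. We compare the values of $\nul+|\sig|$ for the two pencils.

Outside $[a,a']$ they agree. At $t=a$ and at $t=a'$, the two removed blocks together have nullity $1$ and signature $\pm1$ if $a<a'$, and nullity $2$ and signature $0$ if $a=a'$. So their removal does not increase the value at these points. On $(a,a')$ the pencil of $(A',H')$ is nonsingular, and by continuity of eigenvalues its absolute signature there is at most its value of $\nul+|\sig|$ at $t=a$. Hence $\rho(A',H')\le\rho(A,H)$. Since $-I_2$ is admissible for the two removed blocks, (i) completes the proof.
\end{proof}

\begin{thm}
\label{thm:admissible}
Let $H\in\K^{n\times n}$ be nonsingular and selfadjoint, and let $A\in\K^{n\times n}$ be nonsingular and $H$-selfadjoint. An integer $\ell$ is admissible for $(A,H)$ if and only if it satisfies~(\ref{eq:range}). In particular, $\rho(A,H)$ and $n-\rho(-A,H)$ are admissible.
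\end{thm}

\begin{proof}
Necessity is Lemma~\ref{lem:necessary}. For sufficiency we combine Lemma~\ref{lem:rho}, Proposition~\ref{pro:negative}, property (ii) and Lemma~\ref{lem:nonreal}. They give the following admissible integers:
\begin{align*}
&\rho(A,H),\ \rho(A,H)+2,\ \dots,\ n_- &&\text{for }(A_-,H_-),\\
&0,\ 2,\ \dots,\ n_+-\rho(-A,H) &&\text{for }(A_+,H_+),\\
&0,\ 2,\ \dots,\ n_c &&\text{for }(A_c,H_c).
\end{align*}
Their sums are all the integers from $\rho(A,H)$ to $n-\rho(-A,H)$ with the parity of $n_-$. Finally, $\det A$ has the sign of $(-1)^{n_-}$.
\end{proof}

\section{$F=LXS$ decompositions with $r$-positive-definite $S$}
\label{sec:main}

We use the following results of Sui and Gondolo.

\begin{thm}
\label{thm:SG}
(Props.~4.9, 4.10, 4.17 and Thm.~5.1 in~\cite{SG})
Let $H\in\K^{n\times n}$ be nonsingular and selfadjoint.
\\\indent(a) A matrix $\Phi$ has the form $X^{[H]}X$, with $X$ an $H$-normal $H$-neutral involution of neutral index $m$, if and only if $\Phi$ is an $H$-selfadjoint involution and $\Neg\Phi$ is hyperbolic of dimension $2m$.
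\\\indent(b) The class of $H$-normal $H$-neutral involutions of neutral index $m$ is closed under $H$-adjoints and under $H$-unitary similarity.
\end{thm}

\begin{lem}
\label{lem:reduction}
Let $F\in\K^{n\times n}$ be nonsingular, let $A=F^{[H]}F$, and let $S$ be $H$-selfadjoint. The following statements are equivalent.
\\\indent(a) $F=LXS$ with $L$ $H$-unitary and $X$ an $H$-normal $H$-neutral involution of neutral index $m$.
\\\indent(b) $\Psi=A^{-1}S^2$ is an involution with $\dim\Neg\Psi=2m$.
\end{lem}

\begin{proof}
In both statements $S$ is nonsingular. Put $Y=FS^{-1}$ and $\Phi=Y^{[H]}Y=S^{-1}AS^{-1}$. Then $\Psi=S^{-1}\Phi^{-1}S$.

(a)$\to$(b): Here $\Phi=X^{[H]}X$, and Theorem~\ref{thm:SG}(a) applies.

(b)$\to$(a): The matrix $\Phi$ is an $H$-selfadjoint involution with $\dim\Neg\Phi=2m$. Since $H\Phi=Y^\dagger HY$ has the signature of $H$, the nondegenerate subspace $\Neg\Phi$ has signature zero. Take $X$ from Theorem~\ref{thm:SG}(a). Then $L=YX^{-1}$ is $H$-unitary, and $F=LXS$.
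\end{proof}

\begin{thm}
\label{thm:main}
Let $H\in\K^{n\times n}$ be nonsingular and selfadjoint, let $F\in\K^{n\times n}$ be nonsingular, and let $m$ be an integer. There is a factorization $F=LXS$ over $\K$, with $L$ $H$-unitary, $X$ an $H$-normal $H$-neutral involution of neutral index $m$, and $S$ $H$-selfadjoint and $r$-positive-definite, if and only if
\begin{align}
\mu(F)\le m\le\nu(F).
\end{align}
The numbers $\mu(F)$ and $\nu(F)$ are integers, and both are attained. The same condition applies to the orders $F=XLS$, $F=SLX$ and $F=SXL$.
\end{thm}

\begin{proof}
Let $A=F^{[H]}F$, so that $HA=G$. Squaring is a bijection from the $r$-positive-definite $H$-selfadjoint matrices onto the $H$-selfadjoint matrices without eigenvalues in $(-\infty,0]$. Indeed, the principal square root of such a matrix is a real polynomial in it. By Lemma~\ref{lem:reduction}, the factorization exists if and only if $2m$ is admissible for $(A,H)$.

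We have $\det A=|\det F|^2>0$ and $\sig G=\sig H$. Hence $\rho(A,H)=2\mu(F)$ and $n-\rho(-A,H)=2\nu(F)$. Theorem~\ref{thm:admissible} now gives the assertions for the order $LXS$.

The order $XLS$ follows from $LX=(LXL^{-1})L$ and Theorem~\ref{thm:SG}(b). The other two orders follow by taking $H$-adjoints, once we show that $F$ and $F^{[H]}$ have the same $\mu$ and $\nu$. Put $\tilde G=(F^{[H]})^\dagger HF^{[H]}=HFH^{-1}F^\dagger H$. The two Schur complements in
\begin{align*}
\begin{pmatrix}tH&F^\dagger H\\HF&\mp H\end{pmatrix}
\end{align*}
are $tH\pm G$ and $\mp t^{-1}(tH\pm\tilde G)$. So $tH\pm G$ and $tH\pm\tilde G$ have the same nullity, and
\begin{align*}
\sig(tH+G)-\sig H&=\sig H-\sig(tH+\tilde G),\\
\sig(tH-G)&=\sig(tH-\tilde G).
\end{align*}
The claim follows from~(\ref{eq:mu}) and~(\ref{eq:nu}).
\end{proof}

\begin{cor}
\label{cor:rank}
Let $F\in\K^{n\times n}$ be nonsingular. Then $\mu(F)$ is the minimum of $\rank(F-F_0)$ over all $F_0\in\K^{n\times n}$ that have a generalized polar decomposition.
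\end{cor}

\begin{proof}
If $F=LXS$ has neutral index $\mu(F)$, then $F-LS$ has rank $\mu(F)$. Conversely, let $F_0$ have a generalized polar decomposition, and put $k=\rank(F-F_0)$. For $t>0$, the form $tH+F_0^\dagger HF_0$ has inertia $(p,q)$, and it agrees with $tH+G$ on $\ker(F-F_0)$. Hence $i_+(tH+G)\ge p-k$ and $i_-(tH+G)\ge q-k$ for all $t>0$. This says that $k\ge\mu(F)$.
\end{proof}

\begin{cor}
Let $F\in\K^{n\times n}$ be nonsingular, and let $\mu(F)\le m\le\nu(F)$. The factors $S$ that occur in~(\ref{eq:LXS}) with neutral index $m$ correspond bijectively to the points of a nonempty open subset of the Grassmannian of $2m$-dimensional subspaces of $\K^n$. In particular, $S$ is determined by $F$ and $m$ exactly when $m=0$ or $2m=n$.
\end{cor}

\begin{proof}
With $A=F^{[H]}F$, send $S$ to $\Neg(A^{-1}S^2)$. This subspace determines $\Psi=A^{-1}S^2$ by~(\ref{eq:Psi}), and hence it determines $S=(A\Psi)^{1/2}$. The image is open by (iii), and it is nonempty by Theorem~\ref{thm:main}.
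\end{proof}

\begin{exa}
\label{exa:gap}
Let $n=2k$ and
\begin{align*}
H=\bigoplus_{j=1}^k\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
F=\bigoplus_{j=1}^k\begin{pmatrix}0&2j\\2j-1&0\end{pmatrix}.
\end{align*}
Then $F^{[H]}F=-\diag(1^2,2^2,\dots,n^2)$, so the construction of~\cite{SG} gives neutral index $k$. The $j$th summand of $tH+G$ is $\diag(t-(2j-1)^2,\,(2j)^2-t)$. It has inertia $(1,1)$ except for $t\in[(2j-1)^2,(2j)^2]$, and these intervals are disjoint. Hence $\mu(F)=1$. Since $tH-G$ has inertia $(k,k)$ for all $t>0$, we have $\nu(F)=k$. So the possible neutral indices are $1,2,\dots,k$.
\end{exa}

\section{$F=LXS$ decompositions with arbitrary $H$-selfadjoint $S$}
\label{sec:arbitrary}

We now drop the condition on the spectrum of $S$. Neutral index zero then corresponds to the $H$-polar decomposition. Define
\begin{align}
\mu_0(F)&=\frac12\max_{t>0}|\sig(tH+G)-\sig H|,\\
\nu_0(F)&=\frac n2-\frac12\max_{t>0}|\sig(tH-G)|.
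\end{align}

\begin{thm}
\label{thm:arbitrary}
Let $H\in\K^{n\times n}$ be nonsingular and selfadjoint, and let $F\in\K^{n\times n}$ be nonsingular. If $F=LXS$ with $L$ $H$-unitary, $X$ an $H$-normal $H$-neutral involution of neutral index $m$, and $S$ $H$-selfadjoint, then
\begin{align}
\label{eq:range0}
\mu_0(F)\le m\le\nu_0(F).
\end{align}
If all real eigenvalues of $F^{[H]}F$ are semisimple, then every integer $m$ satisfying~(\ref{eq:range0}) occurs.
\end{thm}

\begin{proof}
Necessity: Put $G'=HS^2$, and for $t>0$ let $N=S+i\sqrt t\,I$, working over $\mathbb{C}$. Then $tH+G'=N^\dagger HN$, so its signature is that of $H$ on the range of $N$. The orthogonal complement of this range is $\ker(S-i\sqrt t\,I)$, which is neutral. Therefore
\begin{align}
\label{eq:constant}
\sig(tH+G')=\sig H\qquad\text{for all }t>0 .
\end{align}
With $\Phi=X^{[H]}X$ we have $G\mp G'=S^\dagger H(\Phi\mp I)S$. By Theorem~\ref{thm:SG}(a), $G-G'$ has inertia $(m,m)$ and $G+G'$ has inertia $(p-m,q-m)$. Adding a matrix of inertia $(\alpha,\beta)$ changes a signature by an amount in $[-2\beta,2\alpha]$. So~(\ref{eq:constant}) gives $|\sig(tH+G)-\sig H|\le2m$ and $|\sig(tH-G)|\le n-2m$.

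Sufficiency: Let $A=F^{[H]}F$. By Theorem~\ref{thm:canonical}, $(A,H)$ is the direct sum of some number $j$ of pairs $(\lambda I_2,\diag(1,-1))$ with real $\lambda$, and of a pair $(A_1,H_1)$ in which all blocks at any one real eigenvalue have size one and the same sign. The $j$ planes contribute nothing to any of the signatures, and $\det A_1>0$.

By Table~\ref{tab:blocks}, at each singular point of the pencil of $(\pm A_1,H_1)$ the value of $\nul+|\sig-c|$ is the larger of the two one-sided limits of $|\sig-c|$. Hence $\rho(A_1,H_1)=2\mu_0(F)$ and $\rho(-A_1,H_1)=n-2\nu_0(F)$. By Theorem~\ref{thm:admissible}, the integers $2\mu_0(F),2\mu_0(F)+2,\dots,2\nu_0(F)-2j$ are admissible for $(A_1,H_1)$, and this list is not empty.

Extend an admissible involution by $I_2$ or $-I_2$ on each of the $j$ planes. This gives involutions $\Psi$ with $\dim\Neg\Psi=2m$ for every $m$ in~(\ref{eq:range0}). On each plane $A\Psi$ is $\pm aI_2$ with $a>0$, and it has the $\diag(1,-1)$-selfadjoint square root $\sqrt a\,I_2$ or $\sqrt a\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, respectively. On the remaining summand we take the principal square root. Thus $A\Psi=S^2$ with $S$ $H$-selfadjoint, and Lemma~\ref{lem:reduction} applies.
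\end{proof}

The last example shows that the semisimplicity assumption cannot be omitted.

\begin{exa}
Let $H=Z_2\oplus Z_2$ and $F=F_1\oplus F_1$, where $F_1=\left(\begin{smallmatrix}1&1/2\\0&-1\end{smallmatrix}\right)$. Then $(F^{[H]}F,H)=B(1,2,1)\oplus B(1,2,1)$, so $\mu_0(F)=1$ and $\nu_0(F)=2$. We claim that neutral index $1$ does not occur.

Suppose that it does, and let $\Psi$ be as in Lemma~\ref{lem:reduction}. Then $G'-G=uu^\dagger-vv^\dagger$, where $u$ and $v$ span the image of $\Neg\Psi$ under $G$. Thus
\begin{align*}
H+G'=-K+uu^\dagger-vv^\dagger,\qquad K=\diag(0,1,0,1).
\end{align*}
This matrix has at most one positive eigenvalue, so by~(\ref{eq:constant}) it has at most one negative eigenvalue. But it has at least two negative eigenvalues unless both $u$ and $v$ lie in the range of $K$. Hence $\Neg\Psi$ is spanned by the first and third coordinate vectors. That plane is $G$-neutral, whereas $\Neg\Psi$ must be $G$-nondegenerate. This contradiction proves the claim.
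\end{exa}

\end{document}
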